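# A First-Moment Proof of Consistency for E-Value Classifier Two-Sample Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Pandeva, Bakker, Naesseth and Forré, which states that the sequential split likelihood ratio test is consistent. The original proof rests on the strong law of large numbers for martingales. Ours takes one expectation of the log e-value, stopped at rejection or at a fixed horizon, in the manner of Wald. It uses no second moments, no concentration inequality and no probabilistic limit theorem. The argument also bounds the type II error after finitely many batches, and it shows that the log e-values need only be bounded from above.

## 1 Introduction

A two-sample test asks whether two sources of data, with distributions $P_0$ and $P_1$, can be told apart:

$$H_0:\ P_0=P_1\qquad\text{vs.}\qquad H_A:\ P_0\ne P_1 .$$

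When the data arrive in batches, one can score each batch with a model trained on the earlier ones, multiply the scores, and reject once the product reaches $1/\alpha$. The test E-C2ST of Pandeva et al. (2024a) works in this way. Its power guarantee comes from their Theorem 3.4, which says that a test of this kind rejects almost surely if the learner keeps an advantage over the fitted null model. That theorem is the subject of this paper.

**Related work.** Sequential two-sample tests built from predictors were studied by Lhéritier & Cazals (2018), and the split likelihood ratio is due to Wasserman et al. (2020). Pandeva et al. (2024a) prove their theorem by centering the log e-values, bounding their second moments and invoking the martingale strong law. Strong laws also underlie recent power results for related tests (Wang & Ramdas, 2026; Forré, 2026, Proposition 3.10; Ramdas, 2026b). Pandeva et al. (2024b) treat uniformly bounded log scores under a different condition on the learner.

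Our proof uses an older idea. Computing the mean of a stopped sum through the indicators of $\{T\ge m\}$ is the standard proof of Wald's identity (Wald, 1944; Wolfowitz, 1947). Combining it with a bound on the overshoot is the classical way to estimate passage times (Lorden, 1970); see Chow & Robbins (1963) for dependent summands. For constant drift, the computation is also known as the additive drift theorem (He & Yao, 2004). The arguments closest to ours are the elementary proof of that theorem presented by Lengler (2018, Theorem 1) and the version with overshoot in Doerr & Kötzing (2019, Theorem 4). Ramdas (2026a) uses a Wald bound for products of bounded i.i.d. e-values.

**Contributions.** We observe that this classical computation, carried out at a finite horizon, proves the whole theorem, including time-varying drift, growing increments and a drift condition that holds only along a subsequence. The theorem is stated in Section 3.1. Its proof, at the start of Appendix A, uses only the definition and linearity of conditional expectation.

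The remaining results are by-products and are not needed for that proof. We weaken the boundedness condition to a one-sided bound of order $m$, show that this order is the largest possible, and apply the result to E-C2ST (Section 4). The separate two-split statement of Pandeva et al. is treated in Appendix B.

## 2 Sequential Testing with E-Variables

This section fixes the setting. All proofs are in the appendices.

### 2.1 Notation

The observations $X_1,X_2,\dots$ are i.i.d. with law $P_\theta$ and density $p_\theta$. The null and alternative classes are $\mathcal H_0=\{P_\theta:\theta\in\Theta_0\}$ and $\mathcal H_A=\{P_\theta:\theta\in\Theta_A\}$.

The indices are divided into fixed finite batches $\mathcal I^{(1)},\mathcal I^{(2)},\dots$ of sizes $N^{(1)},N^{(2)},\dots$. We write $X^{(m)}$ for the $m$-th batch, $P_\theta^{(m)}$ for its law and $X^{(<m)}$ for the earlier batches. The $\sigma$-algebra generated by the first $m$ batches is $\mathcal F_m$, with $\mathcal F_0$ trivial. Finally, $a\wedge a'=\min(a,a')$.

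### 2.2 Conditional E-Variables and the Rejection Time

A conditional e-variable for batch $m$ is an $\mathcal F_m$-measurable $E^{(m)}\ge0$ whose conditional mean given $\mathcal F_{m-1}$ is at most one under every null distribution. Fix $\alpha\in(0,1]$ and put

$$E^{(\le M)}=\prod_{m=1}^M E^{(m)},\qquad L_m=\log E^{(m)},\qquad S_M=\sum_{m=1}^M L_m,\qquad b=\log\frac1\alpha\ge0,$$

with $S_0=0$. The test rejects at time

$$T=\inf\{M\ge1: E^{(\le M)}\ge\alpha^{-1}\}=\inf\{M\ge1:S_M\ge b\},$$

where $\inf\emptyset=\infty$. It is *consistent* if $P_\theta(T<\infty)=1$ for every $P_\theta\in\mathcal H_A$.

## 3 The $M$-Split Likelihood Ratio Test

Before batch $m$ is seen, a learner uses $x^{(<m)}$ to fit a distribution $P_A^{(m)}(\cdot\mid x^{(<m)})$ for that batch, with density $p_A(\cdot\mid x^{(<m)})$. The null model is fitted by maximum likelihood on batch $m$ itself. The score is the ratio

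$$E^{(m)}=\frac{p_A(X^{(m)}\mid X^{(<m)})}{\hat p_0(X^{(m)})},\qquad \hat p_0(x^{(m)})=\max_{\vartheta\in\Theta_0}p_\vartheta(x^{(m)}).\tag{1}$$

### 3.1 Test Consistency

**Theorem 3.1** (Pandeva et al., 2024a, Theorem 3.4). *Let $E^{(m)}$ be given by (1) and let $P_\theta\in\mathcal H_A$. Suppose there are positive numbers $r_m,s_m$ such that, for every $m$ and every value of the data,*

$$\mathbb E_\theta\left[\log\frac{p_\theta(X^{(m)})}{\hat p_0(X^{(m)})}\right]-\mathrm{KL}\left(P_\theta^{(m)}\,\big\|\,P_A^{(m)}(\cdot\mid x^{(<m)})\right)>r_m,\qquad |\log E^{(m)}|<s_m,\tag{2}$$

*and that*

$$\limsup_{M\to\infty}\frac1M\sum_{m=1}^M r_m>0,\qquad\sum_{m=1}^\infty\frac{s_m^2}{m^2}<\infty.\tag{3}$$

*Then $P_\theta(\exists M:\ E^{(\le M)}\ge\alpha^{-1})=1$.*

The idea is as follows. While the test is running, batch $m$ adds at least $r_m$ to the log e-value on average. Up to and including the time of rejection, the log e-value can exceed $b$ by at most one increment. Therefore

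$$P_\theta(T>M)\,\sum_{m=1}^M r_m\ \le\ b+\max_{m\le M}s_m.\tag{4}$$

By (3), the sum on the left grows at least linearly along a subsequence, while the right side is $o(M)$.

**Remark 3.2** (Comparison with other routes). The original proof shows that the averages of the centered log e-values converge almost surely, which is more than a single crossing of the threshold requires. A standard shortcut replaces the strong law by a weak law. That route still needs the centering, the orthogonality of martingale differences, Chebyshev's inequality, and Kronecker's lemma to obtain $\sum_{m\le M}s_m^2=o(M^2)$. The proof through (4) needs none of these steps, since it never estimates the fluctuations of $S_M$. It uses the series in (3) only through the fact that its terms tend to zero.

The same computation works under weaker hypotheses.

**Proposition 3.3** (One-sided conditions). *Let $(E^{(m)})$ be any non-negative adapted sequence on a filtered probability space, with $L_m$ and $T$ as in Section 2.2. Suppose there are constants $r_m,s_m\ge0$ such that, almost surely,*

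$$L_m\le s_m,\qquad \mathbb E[L_m\mid\mathcal F_{m-1}]\ge r_m.\tag{5}$$

*Then (4) holds for every $M$. If moreover $\limsup_M M^{-1}\sum_{m\le M}r_m>0$ and $s_m=O(m)$, then $T<\infty$ almost surely.*

Allowing $r_m=0$ covers the convention $E^{(1)}=1$ for a first batch that is used only for training. The growth condition in Proposition 3.3 cannot be relaxed.

**Proposition 3.4** (Sharpness). *Let $(s_m)$ be positive with $\sup_m s_m/m=\infty$. There are a simple null, an alternative $P_\theta$ and a learner such that the scores (1) satisfy (5) with $\limsup_M M^{-1}\sum_{m\le M}r_m\ge1$, and yet $P_\theta(T<\infty)\le1/3$ for every $\alpha<1$.*

## 4 Classifier Two-Sample Tests

In E-C2ST the observations are i.i.d. pairs $(X_n,Y_n)$, where $Y_n\in\{0,1\}$ records the source of $X_n$. Let $p_A^{(m)}(y\mid x)$ be a classifier trained on the earlier batches, and let $\hat q_m(y)$ be the relative frequency of label $y$ in batch $m$. For $n\in\mathcal I^{(m)}$ put

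$$e_n=\frac{p_A^{(m)}(Y_n\mid X_n)}{\hat q_m(Y_n)}.$$

The classifier is mixed with the fitted null using an $\mathcal F_{m-1}$-measurable weight $\lambda_m\in(0,1)$. Equations (9) and (10) of Pandeva et al. (2024a) suggest mixing per batch and per point, respectively:

$$\tilde E^{(m)}=\lambda_m+(1-\lambda_m)\prod_{n\in\mathcal I^{(m)}}e_n\qquad\text{or}\qquad\tilde E^{(m)}=\prod_{n\in\mathcal I^{(m)}}\bigl(\lambda_m+(1-\lambda_m)e_n\bigr).\tag{6}$$

The next result concerns power only, and it holds for both forms.

**Corollary 4.1.** *Let $T$ be the rejection time for either sequence in (6). Suppose that $\mathbb E_\theta[\log\tilde E^{(m)}\mid\mathcal F_{m-1}]\ge r_m\ge0$ for all $m$. Then*

$$P_\theta(T>M)\,\sum_{m=1}^M r_m\ \le\ \log\frac1\alpha+(\log2)\max_{m\le M}N^{(m)}.$$

*If $\limsup_M M^{-1}\sum_{m\le M}r_m>0$ and $N^{(m)}=O(m)$, then $P_\theta(T<\infty)=1$.*

For bounded batch sizes, this is the consistency assertion of Lemma 5.1 of Pandeva et al. (2024a), with the drift condition imposed on the mixed scores. Their argument also uses the lower bound $\log\lambda_m$ on the log score of a point, which is not uniform if $\lambda_m\to0$. Here no lower bound is needed.

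## 5 Discussion

The consistency theorem follows from the single first-moment inequality (4), which also gives a guarantee at each finite horizon.

**Rates.** With constant drift and a constant upper bound, (4) gives a type II error of order $1/M$. Some condition beyond the drift is necessary for such a bound (Forré, 2026, Theorem 3.7). Under uniform two-sided bounds, concentration inequalities give exponential rates, which our argument does not recover.

**The learner.** Like the original theorem, our results assume that the learner has an advantage over the null model. Verifying this for a given training procedure is a separate problem.

## A Proofs

**Proof of Theorem 3.1.** The variable $L_m$ is bounded and equals $\log(p_\theta/\hat p_0)-\log(p_\theta/p_A)$, evaluated at a batch independent of $\mathcal F_{m-1}$. The first condition in (2) therefore says that $\mathbb E_\theta[L_m\mid\mathcal F_{m-1}]>r_m$. Since $\{T\ge m\}\in\mathcal F_{m-1}$, for every $M\ge1$ we have

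$$P_\theta(T>M)\sum_{m=1}^M r_m\ \le\ \sum_{m=1}^M r_mP_\theta(T\ge m)\ \le\ \sum_{m=1}^M\mathbb E_\theta\bigl[L_m\mathbf 1_{\{T\ge m\}}\bigr]\ =\ \mathbb E_\theta[S_{T\wedge M}]\ \le\ b+\max_{m\le M}s_m.\tag{7}$$

The last inequality holds on every path. Indeed, $S_{(T\wedge M)-1}\le b$ by the definition of $T$ and because $S_0=0$, and the one remaining increment is at most $\max_{m\le M}s_m$.

By (3), there is $c>0$ with $\sum_{m\le M}r_m\ge cM$ for infinitely many $M$. Also $s_m/m\to0$, so for each $\varepsilon>0$ there is $C$ with $s_m\le C+\varepsilon m$ for all $m$. Along those $M$, (7) gives

$$P_\theta(T=\infty)\le\frac{b+C+\varepsilon M}{cM}\longrightarrow\frac\varepsilon c .$$

As $\varepsilon$ is arbitrary, $P_\theta(T=\infty)=0$. ∎

**Proof of Proposition 3.3.** By (5), $L_m$ is bounded above and has non-negative mean, so it is integrable. The chain (7) then holds unchanged, which proves (4).

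Now suppose that $s_m\le Cm$ for all $m$, and fix $K\ge1$. On $\{T>M\}$ we have $S_{T\wedge M}\le b$, and on $\{T\le M\}$ we have $S_{T\wedge M}\le b+CT$. In both cases

$$S_{T\wedge M}\le b+CK+CM\,\mathbf 1_{\{K<T<\infty\}}.$$

Use this bound in the last step of (7) and divide by $M$. Letting $M\to\infty$ along a subsequence on which $\sum_{m\le M}r_m\ge cM$, with $c>0$, gives

$$c\,P(T=\infty)\le C\,P(K<T<\infty).$$

The right side tends to zero as $K\to\infty$. ∎

**Proof of Proposition 3.4.** Choose $m_1<m_2<\cdots$ with $t_k:=s_{m_k}\ge4^k(m_k+1)$. On $\{0,1,2,\dots\}$ define the null and the alternative by

$$p_0(k)=e^{-t_k},\qquad p_\theta(k)=4^{-k}\qquad(k\ge1).$$

Both series sum to less than one, and we put the remaining mass at $0$.

Use batches of size one. The learner outputs $\frac12P_0+\frac12\delta_k$ at time $m_k$ and $P_0$ at all other times. Then

$$E^{(m_k)}=\tfrac12+\tfrac12e^{t_k}\mathbf 1_{\{X_{m_k}=k\}},$$

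and all other scores equal one. Hence $L_{m_k}\le t_k$ and

$$\mathbb E_\theta[L_{m_k}\mid\mathcal F_{m_k-1}]\ge4^{-k}t_k-\log2\ge m_k .$$

So (5) holds with $r_{m_k}=m_k$ and $r_m=0$ otherwise, and $M^{-1}\sum_{m\le M}r_m\ge1$ at each $M=m_k$.

For $\alpha<1$, rejection requires some score to exceed one, that is, $X_{m_k}=k$ for some $k$. This has probability at most $\sum_{k\ge1}4^{-k}=1/3$. ∎

**Proof of Corollary 4.1.** Both $1$ and $e_n$ are at most $1/\hat q_m(Y_n)$. Either expression in (6) is therefore at most $1/\prod_{n\in\mathcal I^{(m)}}\hat q_m(Y_n)$. The product in the denominator is the maximized Bernoulli likelihood of the labels, so it is at least its value $2^{-N^{(m)}}$ at parameter $1/2$. Apply Proposition 3.3 with $s_m=N^{(m)}\log2$. ∎

## B Type II Error for Two Splits

Pandeva et al. (2024a, Theorem 3.3) also state a non-sequential result for a simple null $P_0$. A model $Q_n$ with density $q_n$ is fitted to $n$ training points, and the e-value is the product of $q_n/p_0$ over $N$ fresh points. Let $\beta_{n,N}$ be the $P_\theta$-probability that this product is below $1/\alpha$. Their hypothesis is that, almost surely, the event

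$$A_n=\Bigl\{\mathrm{KL}(P_\theta\|Q_n)<\mathrm{KL}(P_\theta\|P_0)\ \text{ and }\ \sup_x\bigl|\log\bigl(q_n(x)/p_0(x)\bigr)\bigr|<\infty\Bigr\}$$

occurs for all large $n$. Their conclusion is that $\beta_{n,N}\to0$ as $n,N\to\infty$. Whether this holds depends on how the limit is taken.

**Proposition B.1.** *Under this hypothesis, $\lim_{n\to\infty}\limsup_{N\to\infty}\beta_{n,N}=0$. However, $\beta_{n,n}$ need not tend to zero, even if the two divergences differ by at least a fixed positive margin.*

*Proof.* Condition on a training sample in $A_n$. The log ratios at the test points are i.i.d. and bounded, with mean $\mathrm{KL}(P_\theta\|P_0)-\mathrm{KL}(P_\theta\|Q_n)>0$. By Chebyshev's inequality, the conditional probability that their sum is below $b$ tends to zero as $N\to\infty$. Bounded convergence gives $\limsup_N\beta_{n,N}\le P_\theta(A_n^c)$. The right side tends to zero because $\mathbf 1_{A_n^c}\to0$ almost surely.

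For the second claim, let $P_\theta$ be uniform on $[0,1]$ and let $p_0(x)=\frac12+x$, so that $D=\mathrm{KL}(P_\theta\|P_0)>0$. Fix $\delta\in(0,\frac12)$ with $\delta\log8<D/2$. Let $q_n$ equal $8^{-n}$ on $[0,\delta/n]$ and a constant $a_n$ elsewhere. Normalization gives $a_n\in[1,2]$. Then $\log(q_n/p_0)$ is bounded for each $n$, and $\mathrm{KL}(P_\theta\|Q_n)\le\delta\log8<D/2$.

Each ratio $q_n/p_0$ is at most $4$. If one of the $n$ test points falls in $[0,\delta/n]$, the product is thus at most $4^{n-1}\cdot2\cdot8^{-n}<1$. Hence, for every $n$,

$$\beta_{n,n}\ge1-(1-\delta/n)^n\ge1-e^{-\delta}>0.\qquad∎$$
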